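# POISSON APPROXIMATION FOR CONDITIONAL CURVES: WINDOWS ESTIMATED FROM THE SAME SAMPLE

Claude

*Autonomous unpublished manuscript*

Falk and Reiss approximated, in Hellinger distance, the observations in a small fixed window by a Poisson process. We show that their bounds persist when the covariates, the responses and the window involve a finite-dimensional parameter estimated from the same i.i.d. sample. The estimator solves a smooth estimating equation whose terms have all moments and whose sums have an absolutely continuous component. The variables depend smoothly on the parameter in quadratic mean, and the window has volume $\gamma\ge 1/n$. Under a local moment bound, estimation changes the law of the local sample by $O(\gamma)$, and this order is attained. For windows that are merely measurable functions of such an estimator, we find the leading term of the error in the joint law of the estimator and the local sample.

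*AMS subject classifications.* Primary 62G08; secondary 60G55, 62E17.

*Key words and phrases.* Poisson process, Hellinger distance, generated covariates, data-driven bandwidth, projection pursuit.

## 1. Introduction

Falk and Reiss (1992) reduced inference on a conditional d.f. $F(\cdot|x)$ to inference from an i.i.d. sample. Consider a box around $x$ with side lengths $h=(h_1,\dots,h_d)$ and volume $\gamma$. They showed that the observations with covariate in this box form a Poisson process governed by $F(\cdot|x)$, up to a Hellinger error
$$O\big(\gamma+(n\gamma)^{1/2}|h|\big).\tag{1.1}$$
For the responses alone, $|h|$ improves to $|h|^2$ under a second order condition.

Nearest neighbor versions are given by Falk, Hüsler and Reiss (2010, Theorem 3.5.2) and, under quadratic mean differentiability and at boundary points, by Bugni, Canay and Kim (2026). Roos (2015) has refined total variation bounds for the Poisson step.

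These results start from independent pairs. In practice one standardizes the covariates, projects them on a fitted direction, forms residuals or estimates a bandwidth, and the pairs are then dependent. Accordingly, the direction is held fixed in the projection pursuit example of Falk and Reiss, and Bugni, Canay and Kim use a separate training sample for their prediction sets. For particular kernel estimators the effect of a first stage is well understood; see Hall (1989), Einmahl and Mason (2005) and Mammen, Rothe and Schienle (2012). That work does not control the law of the whole local sample, and we know of no bound like (1.1) in this setting.

We prove that (1.1) and its refinement hold, with no additional term, after a smooth parametric first stage fitted to the same data, provided $n\gamma\ge1$. The sample is not split, and the estimator is neither rounded nor randomized. The gain lies in the class of windows and variables covered; for a fixed window we recover the original rates.

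The closest idea is the theorem of Diaconis and Freedman (1988) that, in a regular exponential family, $k$ prescribed variables out of $n$ are nearly i.i.d. given the sum, with error $O(k/n)$. In our problem the statistic itself decides which observations are seen and how they are transformed. We use the change of variables behind the density formulas of Skovgaard (1990) and Almudevar, Field and Robinson (2000), and a perturbation of the estimating equation as in Barber and Janson (2022). The perturbation is removed in the course of the proof.

Section 2 contains the main theorem. Section 3 drops smoothness of the selection rule, at the price of a larger error, and allows local pilot estimators. Examples follow in Section 4.

## 2. Approximate Poisson model with estimated parameters

Let $Z,Z_1,\dots,Z_n$ be i.i.d. random vectors with law $P$. Let $\psi_\theta(z)\in\mathbb R^q$ be Borel measurable, where $\theta$ ranges over a ball $\Theta\subset\mathbb R^q$ with center $\theta_0$ and $q$ is fixed. Put $\Psi_n(\theta)=\sum_{i\le n}\psi_\theta(Z_i)$. A dot denotes differentiation in $\theta$, and $\lambda$ is Lebesgue measure. Our conditions on the estimator $\hat\theta$ are the following.

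**(A1)** The function $\psi_\theta(z)$ is twice continuously differentiable in $\theta$. It and these derivatives are bounded in norm by $M(z)\ge1$, and $M(Z)$ has all moments. Further, $E\psi_{\theta_0}(Z)=0$ and $E\dot\psi_{\theta_0}(Z)$ is invertible.

**(A2)** There are $n_0$ and a Borel set $\mathcal E$ with $P^{n_0}(\mathcal E)>0$ such that, for all $\theta\in\Theta$ and Borel sets $B$,
$$P\{(Z_1,\dots,Z_{n_0})\in\mathcal E,\ \Psi_{n_0}(\theta)\in B\}\le C\lambda(B).$$

**(A3)** For each small $\delta>0$, $\ P\{|\hat\theta-\theta_0|\le\delta,\ \Psi_n(\hat\theta)=0\}\ge1-C_\delta n^{-2}$.

By (A2) the covariance matrix of $\psi_{\theta_0}(Z)$ is nonsingular. After a linear change of $\psi$ and an affine change of $\theta$ we may therefore assume
$$\theta_0=0,\qquad \operatorname{Cov}\psi_0(Z)=\mathrm{Id},\qquad E\dot\psi_0(Z)=-\mathrm{Id}.$$

The covariate $X_\theta=X_\theta(Z)\in\mathbb R^d$ and the response $Y_\theta=Y_\theta(Z)\in\mathbb R^m$ are Borel functions of $(\theta,Z)$. An estimated center, scale or orientation of the window is absorbed into $X_\theta$. Suppose that $(X_\theta,Y_\theta)$ has a density $f_\theta(\xi,y)$ for $\xi$ in a neighborhood $V$ of $x$. Write $f=f_0$, assume $g(x):=\int f(x,y)\,dy\in(0,\infty)$, and let $F(\cdot|x)$ have density $f(x,\cdot)/g(x)$. Put
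$$\mu_\theta(\xi,y)=E(\psi_0(Z)\mid X_\theta=\xi,\ Y_\theta=y).$$
With $\|\cdot\|_2$ the norm of $L^2(dy)$, we require the following, uniformly in $\theta\in\Theta$ and $\xi\in V$.

**(B1)** $E(M(Z)^4;\,X_\theta\in B)\le C\lambda(B)$ for Borel sets $B\subset V$.

**(B2)** For some $s$ with $\int|s(\xi,y)|^4f(\xi,y)\,dy\le C$,
$$\big\|f_\theta(\xi,\cdot)^{1/2}-f(\xi,\cdot)^{1/2}\{1+\langle\theta,s(\xi,\cdot)\rangle\}\big\|_2\le C|\theta|^2 .$$

**(B3)** $\|(\mu_\theta f_\theta^{1/2}-\mu_0f^{1/2})(\xi,\cdot)\|_2\le C|\theta|$.

Let $h=h_n\to0$ in $(0,\infty)^d$, $I_n=[x-h/2,x+h/2]\subset V$ and $\gamma=\prod_j h_j$. With $\varepsilon_z$ the Dirac measure, define
$$N_{n,\theta}=\sum_{i=1}^n1\{X_\theta(Z_i)\in I_n\}\,\varepsilon_{((X_\theta(Z_i)-x)/h,\ Y_\theta(Z_i))}.$$
The statistician observes $N_{n,\hat\theta}$. Let $N_n^*$ be the Poisson process on $[-1/2,1/2]^d\times\mathbb R^m$ with intensity $n\gamma f(x,y)$. We write $N(\cdot|x)$ for the projection of a process $N$ on the responses. Thus $N_n^*(\cdot|x)$ consists of a Poisson number, with mean $n\gamma g(x)$, of i.i.d. draws from $F(\cdot|x)$. Finally, $H$ is the $L^2$ distance between root densities.

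**THEOREM 1.** *Assume (A1)–(A3), (B1)–(B3) and $n\gamma\ge1$. Then*
$$H\big(\mathscr L(N_{n,\hat\theta}),\mathscr L(N_{n,0})\big)=O(\gamma).\tag{2.1}$$
*If also $\|f(x+\delta,\cdot)^{1/2}-f(x,\cdot)^{1/2}\|_2=O(|\delta|)$, then*
$$H\big(\mathscr L(N_{n,\hat\theta}),\mathscr L(N_n^*)\big)=O\big(\gamma+(n\gamma)^{1/2}|h|\big).\tag{2.2}$$
*If, for some $\beta\in(0,1]$ and some $s_1$ with $\int|s_1(y)|^4f(x,y)\,dy<\infty$,*
$$\big\|f(x+\delta,\cdot)^{1/2}-f(x,\cdot)^{1/2}\{1+\langle\delta,s_1\rangle\}\big\|_2=O(|\delta|^{1+\beta}),\tag{2.3}$$
*then*
$$H\big(\mathscr L(N_{n,\hat\theta}(\cdot|x)),\mathscr L(N_n^*(\cdot|x))\big)=O\big(\gamma+(n\gamma)^{1/2}|h|^{1+\beta}\big).\tag{2.4}$$

The two processes in (2.1) need not be close on the given sample. If the center is estimated and $|h|=o(n^{-1/2})$, they typically use disjoint sets of observations.

**REMARKS.** (i) For $n\gamma\ge1$, Theorem 1 contains Theorems 1 and 2 of Falk and Reiss (1992). Let $X_\theta,Y_\theta$ be free of $\theta$, and let $\hat\theta$ be the mean of an adjoined independent normal coordinate. Their pointwise smoothness conditions imply the integrated ones above.

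(ii) The order in (2.1) is exact. Let $Z=(X,Y)$ be standard normal, $\hat\theta=\bar Y$, $X_\theta=X$ and $Y_\theta=Y-\theta$. Given that the window holds $k$ points, the sum of their responses is centered normal with variance $k(1-k/n)$ in one process and $k$ in the other. Hence $H^2\ge cE(k/n)^2\ge c'\gamma^2$.

(iii) Root-$n$ asymptotic normality of $\hat\theta$ would not suffice. Let $X_\theta=X-\theta$, $x=0$, and let $\hat\theta$ be the sample median, with $n$ odd. Then $N_{n,\hat\theta}$ has a point with first coordinate $0$, and the distance in (2.2) equals $\sqrt2$.

(iv) The proof of (2.1) allows any Borel set of volume $\gamma\ge1/n$ in place of $I_n$, inside any set $V$ on which (B1)–(B3) hold. For disjoint boxes around several points, estimation therefore costs $O(\sum_v\gamma_v)$. This term is already present in Theorems 3 and 4 of Falk and Reiss.

We need four lemmas. The first restates Lemmas 1 and 2 of Falk and Reiss (1992).

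**LEMMA 1.** *(a) The empirical process of i.i.d. vectors, restricted to a set of probability $p$, is within Hellinger distance $3^{1/2}p$ of the Poisson process with the same intensity. (b) For Poisson processes with integrable intensities $p_1,p_2$ with respect to a common measure, $H^2\le\int(p_1^{1/2}-p_2^{1/2})^2$.*

The second lemma is the main step and concerns arbitrary windows. Let $\{(\theta,z):z\in A_\theta\}$ be a Borel set, possibly depending on $n$, and let $\tau$ satisfy
$$\tau\ge1/n,\qquad E(M(Z)^4;\,Z\in A_\theta)\le\tau\quad(\theta\in\Theta).\tag{2.5}$$
Let $\omega_\theta$ be the sample with each $Z_i\notin A_\theta$ replaced by an isolated symbol $\dagger$, and let $P_\theta$ be its law for fixed $\theta$.

Put $U=n^{1/2}\hat\theta$ and $D=\{u:|u|<n^{1/10}\}$. We write $\theta=\theta(u)$ for $n^{-1/2}u$ if $u\in D$, and for $0$ otherwise. With $\varphi$ the standard normal density on $\mathbb R^q$, define
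$$Q(du,d\omega)=\varphi(u)\,du\,P_{\theta}(d\omega),\qquad W=n^{-1/2}\sum_{i=1}^n\big\{(\psi_01_{A_\theta})(Z_i)-E(\psi_01_{A_\theta})(Z)\big\}.$$
Note that $W$ is a function of $(u,\omega_\theta)$.

**LEMMA 2.** *Assume (A1)–(A3) and (2.5). There are $\tau_0,C>0$ such that, for $\tau\le\tau_0$,*
$$\mathscr L(U,\omega_{\hat\theta})=\{1+b(u)+\langle u,W\rangle+R\}\,Q+S,\tag{2.6}$$
*where $S$ is a signed measure with variation norm $\|S\|$, and*
$$|b(u)|\le C\tau^{1/2}e^{|u|^2/10},\qquad\int R^2\,dQ+\|S\|\le C\tau^2 .$$
*The constants depend only on $q$ and the bounds in (A1)–(A3), including $n_0$, $P^{n_0}(\mathcal E)$ and the radius of $\Theta$.*

PROOF. We take $\tau_0$ small, so that $n\ge1/\tau_0$ is large. A quantity is called *negligible* if it is $O(n^{-K})$ for every $K$.

*Step 1: a reserve of observations.* By (A1) and Markov's inequality for high moments, there is $\delta>0$ such that, except with negligible probability,
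$$\sup_{|\theta|\le\delta}\|n^{-1}\dot\Psi_n(\theta)+\mathrm{Id}\|\le\tfrac18,\qquad|n^{-1/2}\Psi_n(0)|<\tfrac12n^{1/10}.\tag{2.7}$$
For $u\in D$ put $\Lambda(u)=n^{-1/2}\Psi_n(\theta)$ and $J(u)=\det(-\Lambda'(u))$. By (2.7) and (A3), $U$ is a zero of $\Lambda$ in $D$ with probability $1-O(n^{-2})$.

Shrinking $\mathcal E$, we may suppose that $M\le M_0$ at every coordinate of every point of $\mathcal E$. Cut the sample into consecutive blocks of length $n_0$. Call the first $\ell=\lfloor c_0n\rfloor$ blocks that lie in $\mathcal E$ the *reserve*, where $c_0>0$ satisfies $c_0n_0\le P^{n_0}(\mathcal E)/4$ and $c_0n_0M_0\le1/8$. Let $\mathcal G$ be the event that the reserve exists and
$$\sup_{u\in D}\Big\|n^{-1}\sum_{i\text{ outside the reserve}}\dot\psi_\theta(Z_i)+\mathrm{Id}\Big\|\le\tfrac14 .$$
Then $P(\mathcal G^c)$ is negligible. On $\mathcal G$ we have $\|\Lambda'+\mathrm{Id}\|\le3/8$ on $D$. Hence $\Lambda$ is a diffeomorphism of $D$ onto an open set, and $0<J\le2^q$.

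The event $\mathcal G$ is determined by the positions of the reserve and the observations outside it. Given these, the reserve blocks are i.i.d. with law $P^{n_0}(\cdot|\mathcal E)$.

*Step 2: a perturbed equation.* Let $G$ be an independent standard normal vector, and let $\varphi^\eta$ be the density of $\eta G$, $\eta>0$. On $\Omega_\eta=\mathcal G\cap\{\eta G\in\Lambda(D)\}$ put $U_\eta=\Lambda^{-1}(\eta G)$. A change of variables gives, for Borel $F\ge0$,
$$E[F(U_\eta,Z_1,\dots,Z_n);\Omega_\eta]=\int_DE\big[F(u,Z_1,\dots,Z_n)1_{\mathcal G}J(u)\varphi^\eta(\Lambda(u))\big]\,du.\tag{2.8}$$

Let $\mathcal I$ be a set of fewer than $\ell$ indices. Integrate in (2.8) over the first reserve block disjoint from $\mathcal I$, and use (A2). This shows that, restricted to $\Omega_\eta$,
$$\mathscr L\big(U_\eta,(Z_i)_{i\in\mathcal I}\big)\le Cn^{q/2}\,\lambda|_D\times P^{\mathcal I},\tag{2.9}$$
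uniformly in $\eta$. We draw two consequences.

First, let $k$ be the number of entries of $\omega$ other than $\dagger$, and put $j=\lceil\ell/2\rceil$. For $\omega=\omega_{\theta(U_\eta)}$, a union bound gives
$$P(\Omega_\eta,\ k\ge j)\le Cn^q\binom nj\tau^j\le Cn^q(en\tau/j)^j,$$
which is negligible for small $\tau_0$.

Second, on $\Omega_0=\mathcal G\cap\{U\in D,\Lambda(U)=0\}$ the point $U_\eta$ is eventually defined and tends to $U$ as $\eta\to0$, with $n$ fixed. So the law of $(U,Z_i)$ on $\Omega_0$ also obeys (2.9). Approximate $1\{z\in A_{\theta(u)}\}$ in $L^1(\lambda|_D\times P)$ by bounded continuous functions. It follows that $\omega_{\theta(U_\eta)}\to\omega_{\hat\theta}$ in probability on $\Omega_0$.

By (2.8), the law of $(U_\eta,\omega_{\theta(U_\eta)})$ on $\Omega_\eta$ has the following density with respect to $du\,P_\theta(d\omega)$:
$$\rho_\eta(u,\omega)=(2\pi)^{-q}\int e^{-\eta^2|t|^2/2}\,E\big[1_{\mathcal G}J e^{i\langle t,\Lambda\rangle}\mid\omega_\theta=\omega\big]\,dt.\tag{2.10}$$
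We shall find $\Phi$, free of $\eta$, with
$$\limsup_{\eta\to0}\int_D\int_{k<j}|\rho_\eta-\Phi|\,dP_\theta\,du=O(n^{-2}).\tag{2.11}$$
The variation norm is lower semicontinuous under weak convergence, and $P(\Omega_0^c)=O(n^{-2})$. Hence (2.11) implies
$$\big\|\mathscr L(U,\omega_{\hat\theta})-1\{u\in D,k<j\}\,\Phi\,du\,dP_\theta\big\|=O(n^{-2}).\tag{2.12}$$

*Step 3: Fourier inversion.* Fix $u\in D$ and $\omega$ with $k<j$. On $\mathcal G$, at least $\ell/2$ reserve blocks have no point in $A_\theta$; call them *free*. Condition on $\omega$, on the positions of the reserve and on all observations outside the free blocks. The free blocks are then i.i.d. with law $P^{n_0}(\cdot\mid\mathcal E\cap(A_\theta^c)^{n_0})$.

This conditioning set has probability at least $P^{n_0}(\mathcal E)/2$. So the sum of $\psi_\theta$ over a free block is bounded and has a bounded density. Its characteristic function $\chi$ satisfies
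$$\int|\chi|^2\le C,\qquad|\chi(t)|\le e^{-c\min(1,|t|^2)}.$$
The first bound is Plancherel's. For the second, write $1-|\chi(t)|^2=E(1-\cos\langle t,\Xi\rangle)$, where $\Xi$ is the symmetrized block sum. The variable $\langle t,\Xi\rangle$ is bounded by $C|t|$ and has density at most $C/|t|$. With probability at least $1/2$ it is therefore at distance $c\min(1,|t|)$ or more from $2\pi\mathbb Z$.

On $\mathcal G$, the matrix $-\Lambda'$ is a bounded matrix, fixed by the conditioning, plus a term of norm $O(1/n)$ from each free block. Expand its determinant by columns. Each term involves at most $q$ free blocks, and the suprema of the terms have a bounded sum. The conditional expectation in (2.10) is thus at most $C|\chi(n^{-1/2}t)|^{\ell/2-q}$ in modulus. Its integral over $|t|>\log n$ is negligible.

For $|t|\le\log n$ we drop $1_{\mathcal G}$. Since $EJ^2\le C$, the error is negligible in $L^1(du\,dP_\theta)$ over $D$. Given $\omega$, the remaining $an$ observations, where $a=1-k/n\ge1/2$, are i.i.d. with law $P'=P(\cdot|A_\theta^c)\le2P$. Put
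$$\bar\Lambda=E(\Lambda\mid\omega),\qquad\Gamma=E(-\Lambda'\mid\omega),\qquad\Sigma=\operatorname{Cov}_{P'}\psi_\theta=\mathrm{Id}+O(\tau+|\theta|).$$

Let $\kappa(t,t')$ be the logarithm of the characteristic function of the centered pair $(\psi_\theta,-\dot\psi_\theta)$ under $P'$; here $t'$ is a $q\times q$ matrix. By (A1), its derivatives of each order are uniformly bounded on a fixed neighborhood of $0$. We have
$$E[Je^{i\langle t,\Lambda\rangle}\mid\omega]=e^{i\langle t,\bar\Lambda\rangle}\det\big(\Gamma-in^{-1/2}\partial_{t'}\big)\exp\big\{an\,\kappa(n^{-1/2}t,n^{-1/2}t')\big\}\Big|_{t'=0}.$$
Expand in powers of $n^{-1/2}$ up to order $K=q+4$. For $|t|\le\log n$, Taylor's formula gives
$$e^{i\langle t,\bar\Lambda\rangle-a\langle t,\Sigma t\rangle/2}\Big\{\det\Gamma+\sum_{r=1}^Kn^{-r/2}p_r(it,a,\Gamma)\Big\}+O\big(n^{-K/2}(1+\|\Gamma\|)^q\big).$$
The $p_r$ are real polynomials of bounded degree, and of degree at most $q$ in $\Gamma$. Their coefficients are polynomials in moments under $P'$, so they are bounded and do not depend on $\omega$.

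The remainder integrates to $O(n^{-2})$ over $t$, $u$ and $\omega$. Extending the integral of the main term to all $t$ has negligible effect. Thus (2.11) holds with
$$\Phi=\Big[\Big\{\det\Gamma+\sum_{r=1}^Kn^{-r/2}p_r(\nabla,a,\Gamma)\Big\}\varphi_{a\Sigma}\Big](\bar\Lambda),\tag{2.13}$$
where $\varphi_{a\Sigma}$ is the centered normal density with covariance $a\Sigma$.

*Step 4: dependence on the window.* Write $\bar\Lambda=v_0+\widetilde W$, where
$$v_0=n^{1/2}E\psi_\theta(Z)=-u+O(n^{-1/2}|u|^2).$$
Here $\widetilde W$ is defined like $W$, with $\psi_\theta-\int\psi_\theta\,dP'$ in place of $\psi_0$. Since $|\int\psi_\theta\,dP'|\le C(|\theta|+\tau)$ and $n^{-1}\le\tau$,
$$E|\widetilde W-W|^2\le C\tau(|\theta|+\tau)^2\le C\tau^2(1+|u|)^2.\tag{2.14}$$

Put $\Delta=n^{-1}\sum_i(M1_{A_\theta})(Z_i)$ and $\Gamma_0=-\int\dot\psi_\theta\,dP'$. Then $1-a\le\Delta$ and $\|\Gamma-\Gamma_0\|\le C\Delta$. Rosenthal's inequalities give, for fixed $r\ge6$,
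$$E\big(|W|^4+|\widetilde W|^4+\Delta^2\big)\le C(\tau^2+\tau/n),\qquad E\big(|\widetilde W|^r+\Delta^r\big)\le C(\tau^{r/2}+n^{1-r/2}).\tag{2.15}$$
Both bounds are $O(\tau^2)$.

Call $\omega$ *regular* if $|\widetilde W|\le1$ and $\Delta\le c_0/4$; this implies $k<j$. Regard (2.13) as a function of $(\widetilde W,a,\Gamma)$ on the convex set $|\widetilde W|\le1$, $1/2\le a\le1$, $\|\Gamma\|\le C$. There $|\bar\Lambda+u|\le2$, and the eigenvalues of $a\Sigma$ lie in $[0.4,1.1]$. Hence the first and second derivatives of this function are $O(e^{-2|u|^2/5})$.

The quantities $v_0+u$, $\Sigma-\mathrm{Id}$, $\Gamma_0-\mathrm{Id}$ and $n^{-1/2}$ are all $O(\tau^{1/2}(1+|u|)^2)$. At the point $(0,1,\Gamma_0)$, the function therefore equals $\varphi(u)$ and its $\widetilde W$-gradient equals $u\varphi(u)$, both up to $O(\tau^{1/2}e^{-2|u|^2/5})$. Define $b$ by writing the value at this point as $\varphi(u)(1+b(u))$. For regular $\omega$, Taylor's formula yields $\Phi/\varphi(u)=1+b+\langle u,W\rangle+R$, with
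$$|R|\le Ce^{|u|^2/10}\big(|\widetilde W|^2+\Delta+\tau^{1/2}|\widetilde W|\big)+|u|\,|\widetilde W-W| .$$
Set $R=0$ elsewhere, and $b=0$ outside $D$. Then $\int R^2dQ\le C\tau^2$ by (2.14) and (2.15).

It remains to bound $S$. For irregular $\omega$ with $k<j$,
$$|\Phi|\le C(1+\Delta)^q(1+|\bar\Lambda|)^{-q-1}\le C(|\widetilde W|+\Delta)^{2q+4}(1+|u|)^{-q-1}.$$
By (2.15) this has integral $O(\tau^2)$. The irregular set has $P_\theta$-probability $O(\tau^2)$, and $|W|\le1+|W|^4$. So $|1+b+\langle u,W\rangle|$ has $Q$-integral $O(\tau^2)$ over this set. Its integral over $u\notin D$ is negligible. Together with (2.12), these bounds give $\|S\|\le C\tau^2$. □

The expansion (2.6) passes to the image under any measurable map of $(u,\omega)$ that retains $u$. One replaces $W$ and $R$ by their conditional expectations under $Q$, and the bounds persist by Jensen's inequality. The next lemma turns it into an expansion of the root density.

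**LEMMA 3.** *If $Q$ and $Q'=(1+\alpha+R)Q+S$ are probability measures, then*
$$\big\|(dQ')^{1/2}-(1+\alpha/2)(dQ)^{1/2}\big\|_{L^2}\le C\big(\|\alpha\|_{L^4(Q)}^2+\|R\|_{L^2(Q)}+\|S\|^{1/2}\big).$$

PROOF. Since $|v_+^{1/2}-w_+^{1/2}|\le|v-w|^{1/2}$, removing $S$ costs at most $\|S\|^{1/2}$. Moreover,
$$|(1+\alpha+R)_+^{1/2}-1-\alpha/2|\le C(\alpha^2+|R|).$$
For $|\alpha|\le1/2$ this follows by comparison with $(1+\alpha)^{1/2}$. Otherwise use $|(1+v)_+^{1/2}-1|\le|v|$ and $|\alpha|\le2\alpha^2$. □

For $\alpha=b+\langle u,W\rangle$, and for its conditional expectations, the bound in Lemma 3 is $O(\tau)$ by Lemma 2 and (2.15).

The last lemma concerns products. In a real Hilbert space put
$$T(e,w)=\sum_{i=1}^ne^{\otimes(i-1)}\otimes w\otimes e^{\otimes(n-i)} .$$

**LEMMA 4.** *Let $e,e'$ be unit vectors with $c=\langle e,e'\rangle\ge0$, and let $w\perp e$, $w'\perp e'$. Then $\|T(e,w)\|^2=n\|w\|^2$ and*
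$$\|e'^{\otimes n}-e^{\otimes n}-T(e,e'-ce)\|\le2n\|e-e'\|^2,$$
$$\|T(e,w)-T(e',w')\|^2\le n\|w-w'\|^2+3n^2\|w\|\|w'\|\|e-e'\|^2.$$

PROOF. The summands of $T(e,w)$ are orthogonal, which gives the identity. Put $v=n(1-c^2)\le n\|e-e'\|^2$, and expand $e'^{\otimes n}$ by the number of factors $e'-ce$. The square of the first norm equals
$$(1-c^n)^2+v(1-c^{n-1})^2+P\{\mathrm{Bin}(n,1-c^2)\ge2\}\le\tfrac52v^2 .$$
For the second inequality use
$$\langle T(e,w),T(e',w')\rangle=nc^{n-1}\langle w,w'\rangle+n(n-1)c^{n-2}\langle w,e'-e\rangle\langle e-e',w'\rangle$$
and $1-c^{n-1}\le n\|e-e'\|^2/2$. □

PROOF OF THEOREM 1. Take $A_\theta=\{z:X_\theta(z)\in I_n\}$. By (B1), condition (2.5) holds with $\tau=C\gamma$, and we may assume that $\gamma$ is small. Let the *mark* $\zeta_\theta(z)$ be $(X_\theta(z),Y_\theta(z))$ on $A_\theta$ and $\dagger$ elsewhere. We prove (2.1) for the whole vector of $n$ marks, of which the point process is a function.

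Let $e_\theta$ be the root density of $\zeta_\theta(Z)$ with respect to Lebesgue measure plus a unit mass at $\dagger$. Put $p_\theta=P(A_\theta)$ and $\bar s=\int_{I_n\times\mathbb R^m}sf=O(\gamma)$. By (B2),
$$p_\theta=p_0+2\langle\theta,\bar s\rangle+O(\gamma|\theta|^2).$$
Set $s(\dagger)=-\bar s/(1-p_0)$, so that $\int se_0^2=0$. Since $e_\theta(\dagger)=(1-p_\theta)^{1/2}$, condition (B2) gives
$$\|e_\theta-e_0-\langle\theta,s\rangle e_0\|\le C\gamma^{1/2}|\theta|^2,\qquad\|e_\theta-e_0\|\le C\gamma^{1/2}|\theta|.\tag{2.16}$$

Set $\mu_\theta(\dagger)=0$ and $w_\theta=(\mu_\theta-\int\mu_\theta e_\theta^2)e_\theta$. This is the coordinatewise projection of $\mu_\theta e_\theta$ on $e_\theta^\perp$. By (B1), (B3) and (2.16),
$$\|w_\theta\|\le C\gamma^{1/2},\qquad\|w_\theta-w_0\|\le C\gamma^{1/2}|\theta|.\tag{2.17}$$

Under $Q$, the conditional expectation of $W$ given $u$ and the marks $\zeta_1,\dots,\zeta_n$ is
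$$\overline W=n^{-1/2}\sum_i\{\mu_\theta(\zeta_i)-E\mu_\theta(\zeta_\theta(Z))\}.\tag{2.18}$$
By Lemmas 2 and 3, the joint root density of $U$ and the observed marks is within $O(\gamma)$ in $L^2$ of
$$\varphi(u)^{1/2}\Big\{(1+b/2)\,e_\theta^{\otimes n}+\tfrac12n^{-1/2}T(e_\theta,\langle u,w_\theta\rangle)\Big\}.$$

Let $u\in D$. Lemma 4, (2.16), (2.17) and $(\gamma/n)^{1/2}\le\gamma$ yield
$$\|e_\theta^{\otimes n}-e_0^{\otimes n}-T(e_0,\langle\theta,s\rangle e_0)\|\le C\gamma|u|^2,$$
$$n^{-1/2}\|T(e_\theta,\langle u,w_\theta\rangle)-T(e_0,\langle u,w_0\rangle)\|\le C\gamma|u|^2 .$$
For the first line, project the first inequality of (2.16) on $e_0^\perp$. Also,
$$|b(u)|\,\|e_\theta^{\otimes n}-e_0^{\otimes n}\|\le|b(u)|\,n^{1/2}\|e_\theta-e_0\|\le C\gamma|u|e^{|u|^2/10}.$$
The contribution of $u\notin D$ is negligible. So the joint root density is within $O(\gamma)$ of
$$\varphi(u)^{1/2}\{1+b(u)/2+\langle u,L\rangle\}\,e_0^{\otimes n},\qquad L=n^{-1/2}\sum_i\Big\{s+\tfrac12\Big(\mu_0-\int\mu_0e_0^2\Big)\Big\}(\zeta_i).$$
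Under the law of the marks at $\theta=0$, the summands of $L$ are i.i.d. and centered, with second and fourth moments $O(\gamma)$. Hence $E|L|^4=O(\gamma^2)$.

We now integrate out $u$, and the terms of order $\gamma^{1/2}$ cancel. Total masses in (2.6) give $\int b\varphi=O(\gamma)$, and $\int u\varphi(u)\,du=0$. Therefore
$$\int\{1+b/2+\langle u,L\rangle\}^2\varphi\,du=1+O(\gamma+|L|^2).$$
The part of the joint law that is singular to $Q$ has mass $O(\gamma^2)$ and may be discarded. For the rest, the marginal root density is the $L^2(du)$ norm of the joint one, and taking this norm does not increase $L^2$ distances. The root density of the observed marks is thus within $O(\gamma+(E|L|^4)^{1/2})=O(\gamma)$ of $e_0^{\otimes n}$. This proves (2.1).

By Lemma 1(a), $N_{n,0}$ is within $O(\gamma)$ of the Poisson process with intensity $n\gamma f(x+hv,y)$, $v\in[-1/2,1/2]^d$. Lemma 1(b) gives (2.2).

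The response process has root intensity $(n\gamma)^{1/2}$ times the $L^2(dv)$ norm of $f(x+hv,y)^{1/2}$. Inserting the expansion (2.3) changes this norm by $O(|h|^{1+\beta})$ in $L^2(dy)$. As $\int v\,dv=0$, the $L^2(dv)$ norm of $1+\langle hv,s_1(y)\rangle$ is $1+O(|h|^2|s_1(y)|^2)$. Lemma 1(b) now gives (2.4). □

## 3. Extension to arbitrary selection rules

Pretests and model selection make the window a discontinuous function of $\hat\theta$. The target may then depend on $\hat\theta$ too, so one needs the joint law of the estimator and the local sample. This can be approximated without (B2) and (B3).

Let $\zeta_\theta(z)$ be any Borel function of $(\theta,z)$, possibly depending on $n$, with values in a Euclidean space with $\dagger$ adjoined. In this section put
$$A_\theta=\{\zeta_\theta\ne\dagger\},\qquad N_{n,\theta}=\sum_{i:\,Z_i\in A_\theta}\varepsilon_{\zeta_\theta(Z_i)} .$$
Given $\hat\theta=\theta$, let $N_n^{**}$ be a Poisson process with intensity measure $nP\{Z\in A_\theta,\ \zeta_\theta(Z)\in\cdot\}$. Put $\mu_\theta(\zeta)=E(\psi_0(Z)\mid\zeta_\theta(Z)=\zeta)$ for $\zeta\neq\dagger$, and $\mu_\theta(\dagger)=0$. With $\theta=\theta(u)$ as before, define
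$$\sigma_n^2=\int\operatorname{Var}\big\langle u,\mu_\theta(\zeta_\theta(Z))\big\rangle\,\varphi(u)\,du .$$

**THEOREM 2.** *Under (A1)–(A3) and (2.5), we have $\sigma_n^2\le q\tau$ and*
$$H\big(\mathscr L(\hat\theta,N_{n,\hat\theta}),\mathscr L(\hat\theta,N_n^{**})\big)=\tfrac12\sigma_n+O(\tau).$$
*The constant depends only on the quantities named in Lemma 2, and not on the rule $\zeta$.*

**REMARKS.** (i) Let $Z=(X,Y)$ be observed on a fixed box of volume $\gamma\ge1/n$. Assume (B1), and let $\int|\psi_0(\xi,y)|^2f(\xi,y)\,dy$ be continuous and positive at $\xi=x$. The distance is then asymptotic to
$$\tfrac12\{\gamma\,g(x)E(|\psi_0|^2\mid X=x)\}^{1/2}.$$
So the order $\gamma^{1/2}$ cannot be improved for the joint law.

(ii) Condition (A2) cannot simply be omitted. Let $Z$ be uniform on $(0,1)$, and let $\phi$ be a bounded Borel injection whose values are linearly independent over the rationals [von Neumann (1928)]. For $\psi_\theta=\phi-\theta$, the mean $\hat\theta$ determines the unordered sample. Let $A_\theta$ be the finite set that $\theta$ encodes, and empty if there is none. Then (2.5) holds with $\tau=1/n$, but $N_{n,\hat\theta}$ has $n$ points and $N_n^{**}$ has none.

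PROOF OF THEOREM 2. The bound on $\sigma_n$ follows from Jensen's inequality, and we may assume $\tau\le\tau_0$. Let $\bar Q$ be the image of $Q$ under $(u,\omega)\mapsto(u,N_{n,\theta(u)})$. The variable $\overline W$ in (2.18) is a function of this pair. By Lemmas 2 and 3, the root density of $(U,N_{n,\hat\theta})$ is within $O(\tau)$ of
$$\{1+b/2+\langle u,\overline W\rangle/2\}(d\bar Q)^{1/2}.$$

Now consider the law in which $u$ is drawn from $\mathscr L(U)$ and $N_{n,\theta(u)}$ is formed from a fresh sample. Integrating (2.6) over $\omega$ removes $W$. So this law has an expansion of the same form without the term $\langle u,\overline W\rangle$, and its root density is within $O(\tau)$ of $(1+b/2)(d\bar Q)^{1/2}$.

The two approximations differ in $L^2$ by exactly $\sigma_n/2$. Finally, Lemma 1(a) and $P\{U\notin D\}=O(n^{-2})$ allow us to replace the fresh process by $N_n^{**}$ at a cost $O(\tau)$. □

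Since the constants are uniform, the first stage may itself be local. Let $B_n$ be a pilot region of probability $\pi_n>0$ that contains $\nu$ observations, and compute $\hat\theta$ from these alone. The rule $\zeta$ may now depend on $(\nu,\hat\theta)$. Define $N_n^{**}$ as before, conditionally on this pair.

**THEOREM 3.** *Suppose that (A1)–(A3) hold for samples of every size from $P(\cdot|B_n)$, with constants free of $n$; here $\psi$ and $\theta_0$ may depend on $n$. If all windows lie in $B_n$ and satisfy (2.5), then*
$$H\big(\mathscr L(\nu,\hat\theta,N_{n,\hat\theta}),\mathscr L(\nu,\hat\theta,N_n^{**})\big)=O\big((\tau/\pi_n)^{1/2}\big).$$

PROOF. Given $\nu=j\ge1$, apply Theorem 2 with sample size $j$ and with $\tau/\pi_n+1/j$ in place of $\tau$. The squared distance to the resulting Poisson model is $O(\tau/\pi_n+1/j)$.

The intensity of that model carries the factor $j/\pi_n$ in place of $n$. By Lemma 1(b) and (A3), changing this factor costs at most $(j^{1/2}-(n\pi_n)^{1/2})^2\tau/\pi_n+O(j^{-2})$ in squared distance. For $j=0$ use $H^2\le2$. Now average over $\nu$, using
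$$E(1+\nu)^{-1}\le(n\pi_n)^{-1}\le\tau/\pi_n,\qquad E\big(\nu^{1/2}-(n\pi_n)^{1/2}\big)^2\le1.\qquad\square$$

## 4. Applications to data-driven curve estimation

**EXAMPLE 1 (Estimated centers, scales and residuals).** Let $Z$ have a positive $C^2$ density that decreases faster than every power. Suppose that the first two derivatives of its logarithm grow at most polynomially. Let $\hat\theta$ be the vector of all sample moments of orders $1,\dots,r$. Let $(X_\theta,Y_\theta)$ be the first $d+m$ coordinates of an invertible affine image of $Z$, with coefficients that are $C^2$ near $\theta_0$.

This covers centering at the sample mean, Mahalanobis windows, bandwidths proportional to sample standard deviations and least squares residuals. For $n\gamma\ge1$, all hypotheses of Theorem 1 hold with $\beta=1$, as we now check.

Conditions (A1) and (A3) are immediate. For (A2) we argue as in Bhattacharya and Ghosh (1978). The monomials and the constant $1$ are linearly independent on every ball. Hence $(z_1,\dots,z_q)\mapsto\sum_i\psi_0(z_i)$ has rank $q$ at some point. Take for $\mathcal E$ a small neighborhood of that point; $\theta$ only shifts the sum.

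Let $\pi_\theta(w)$ be the density of the full affine image. Its derivatives in $(\theta,\xi)$ up to order two are bounded by $C(1+|w|)^C\pi_\theta(w)$. The same holds for $\pi_\theta$ multiplied by $\psi_0$, expressed in the coordinates $w$. Integrate out the discarded coordinates. The ratios $\partial f_\theta/f_\theta$, $\partial^2f_\theta/f_\theta$ and $\partial(\mu_\theta f_\theta)/f_\theta$, as well as $\mu_\theta$, are then conditional expectations of polynomially bounded functions.

By Jensen's inequality, these four functions have all moments under $f_\theta(\xi,y)\,dy$, uniformly in $\theta$ and $\xi$. So the first two derivatives of $f_\theta^{1/2}$, and the first derivative of $\mu_\theta f_\theta^{1/2}$, are bounded in $L^2(dy)$. Taylor's formula gives (B2), (B3) and (2.3). Rapid decay gives (B1).

**EXAMPLE 2 (Projection pursuit).** In Example 1 let $Z=(X,Y)\in\mathbb R^p\times\mathbb R$, with $X$ normal and $\operatorname{Cov}(X,Y)\ne0$. Suppose that the law of $Y$ given $X$ depends only on $\langle\vartheta,X\rangle$, for an unknown unit vector $\vartheta$. The population least squares slope is then a nonzero multiple of $\vartheta$ [Brillinger (1983)].

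Let $\hat\vartheta$ be the normalized sample slope, and keep the responses with $|\langle\hat\vartheta,X_i-x_0\rangle|\le h/2$, where $nh\ge1$. By (2.4) they are within
$$O\big(h+(nh^5)^{1/2}\big)$$
of a Poisson sample from the law of $Y$ given $X=x_0$. Any local sample size $o(n^{4/5})$ is therefore admissible in this model. The bound for fixed cubes requires $o(n^{4/(p+4)})$.

**EXAMPLE 3 (Nearest neighbors).** Assume (A1)–(A3) and (B1)–(B3), and let the density of $X_0$ be bounded away from $0$ near $x$. Consider the responses attached to the $k$ covariates nearest to $x$.

Apply the proof of (2.1) to a ball of volume $\gamma=C(k+\log n)/n$, which we may assume to be small. At $\theta=0$ this ball contains $k$ points with probability $1-O(n^{-2})$. By the Hellinger bound, it does so at $\hat\theta$ with probability $1-O(\gamma^2)$. Estimation therefore changes the law of the $k$ responses by $O((k+\log n)/n)$ in Hellinger distance.

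For $k\ge\log n$, this is dominated by the bound $O(k^{1/2}(k/n)^{1/d})$ that Bugni, Canay and Kim (2026) obtain for the distance to $k$ i.i.d. draws from $F(\cdot|x)$. Whenever their bound holds for $(X_0,Y_0)$, it thus holds for the estimated variables.

**EXAMPLE 4 (Local plug-in bandwidths).** Let $Z=(X,Y)$ satisfy (2.3) with $\beta=1$. Suppose that $f$ is bounded above and away from $0$ on the product of $V$ and some ball. Suppose also that $\int(1+|y|)^rf(\xi,y)\,dy$ is bounded on $V$ for every $r$.

Take a pilot cube around $x$ of side $b_n\to0$. Let $\hat\theta$ consist of the sample moments of $((X-x)/b_n,Y)$ in this cube, up to a fixed order. These determine, for instance, a local polynomial least squares fit and its residual variance. The argument of Example 1 gives (A1)–(A3) uniformly in $n$.

Let $\hat h\le h_n\le b_n$ be any measurable function of $(\nu,\hat\theta)$, where $h_n$ is nonrandom and $nh_n^d\ge1$. Apply Theorem 3 and the last paragraph of the proof of Theorem 1. Jointly with $\hat h$, the responses in the cube of side $\hat h$ are within
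$$O\big((h_n/b_n)^{d/2}+(nh_n^{d+4})^{1/2}\big)$$
of a Poisson number, with mean $n\hat h^dg(x)$, of i.i.d. draws from $F(\cdot|x)$. Tests and confidence sets that are symmetric in the observations and valid for i.i.d. samples of every size keep their level up to this error.
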